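\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{prop}{\bfseries Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\err}{\mathrm{err}}

\title{\LARGE Random Packet Drops Can Square the Convergence Time of Ratio Consensus\\
\Large Resonant Networks and Matching Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratio consensus with running sums computes the exact average over a directed network even when links drop packets. We ask how much time the drops can cost. Let $t$ be the convergence time without drops, and let each link deliver with probability at least $q=1-p$, the pattern of drops being independent and identically distributed over time. For every $0<q<1$ and all large $t$, we construct a network, tuned to $q$, in which each node transmits to at most two others and the drop-free time is at most $t$. Independent drops at rate $p$ on all links between distinct nodes raise its convergence time to order $p^2t^2/q$. Simultaneous drops at the same rate raise it to order $p^2t^2/q^2$. For equal weights, bounded out-degree and reliable self-loops, we prove that these are the worst cases: the first among independent links, and the second among all correlations between links. For independent links and arbitrary weights and degrees, we prove the bound $O(t+pt^2/q)$ and show that it too is attained for large $t$. No constant depends on the number of nodes.
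\end{abstract}

\begin{small}
\textbf{Note to readers:} Theorem~\ref{t_main} collects the results. Sections~\ref{s_lower} and~\ref{s_upper} can be read in either order.
\end{small}

\section{Introduction}
\label{s_intro}

This paper concerns the speed of the robust ratio consensus algorithm of Vaidya, Hadjicostis and Dom\'inguez-Garc\'ia \cite{PartII} (see also \cite{PartI,HVD}). In ratio consensus \cite{KDG,Benezit}, every node runs two linear iterations and divides one by the other. In the robust version, nodes broadcast running sums, so the content of a dropped packet is recovered from the next packet that arrives. The analysis in \cite{PartII} places the undelivered mass in virtual buffers, and shows that the rows of the resulting random matrix product equalize geometrically. Its constants depend on the probability that a block of matrices is scrambling and on the worst coefficient of ergodicity of such a block. The direct estimates of these quantities give times exponential in the block length. The authors remark that their threshold on the number of steps can be lowered, and that independence can be partially relaxed. We determine how far the bound can be improved, and what correlation between links can cost.

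A link that works with probability $q$ holds mass for $1/q$ steps on average. One might therefore expect a network that converges in $t$ steps without drops to converge in about $t/q$ steps with them. We show that this fails for every $q<1$. A node does not lose the share that it keeps for itself, so drops stretch different cycles by different factors. They can thus make all cycle times nearly multiples of one long period, and the network then needs order $t^2$ steps. This happens with the weights and the independent links of \cite{PartII}, with one loss rate on all links between distinct nodes, and even if that rate is one percent. We also show that, with independent links, no network is slowed more than quadratically. For equal weights, bounded out-degree and reliable self-loops, the same holds under any correlation between links, and the worst case grows by a factor of order exactly $1/q$. The upper bounds rest on an observation in the closing remarks of \cite{PartII}: running sums deliver mass in first-in-first-out order.

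Later work has refined the rate in other directions. Su \cite{Su} gave finite-time bounds for outages of bounded length. Gerencs\'er and Gerencs\'er \cite{GG} identified the almost sure rate of ratio consensus as a gap between Lyapunov exponents. Gerencs\'er and Szemer\'edi \cite{GS} extended this to running sums and studied the dependence on the drop rate numerically. Computable bounds for push-sum, in terms of the spectral radius of a second-moment matrix, appear in \cite{G22,GK}. These results describe a given lossy system, but do not bound its speed by that of the drop-free one. To our knowledge, neither the quadratic slowdown nor a polynomial bound in $t$ and $1/q$ for general directed networks was known.

We borrow several ideas from the theory of Markov chains. Letting the lag between two trajectories perform a random walk until it vanishes is Ornstein's coupling \cite{Lindvall}, and we compare time averages by shift-coupling \cite{AT}. Our trajectories cannot be glued together when they meet, so we use an inequality of Hirscher and Martinsson \cite{HM} in place of the usual coupling inequality. The sensitivity of mixing times to bounded perturbations was studied for reversible chains in \cite{DP,HP}. Feng and Gerencs\'er \cite{FG} point to nearly commensurate lengths as a likely cause of slow mixing on cycles with added edges.

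Section~\ref{s_prelim} fixes the model, and Section~\ref{s_particles} restates it in terms of moving particles. Section~\ref{s_lower} constructs the slow networks, and Section~\ref{s_upper} proves the upper bounds. Section~\ref{s_main} combines them and returns to the bound of \cite{PartII}. Section~\ref{s_end} lists what remains open.

\section{Preliminaries}
\label{s_prelim}

We first recall the algorithm and then define the two convergence times to be compared. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Communication Model and Algorithm}

The network is a directed graph $(\cV,\cE)$ on $m\ge2$ nodes, with a primitive row stochastic weight matrix $P$ such that $P[i,j]>0$ exactly when $(i,j)\in\cE$. Let $X_k[e]=1$ if link $e$ works at step $k$, and $X_k[e]=0$ otherwise. We always assume that the vectors $X_1,X_2,\dots$ are i.i.d., and that $q_e=\Pr\{X_k[e]=1\}\ge q$ for every link $e$, where $0<q<1$. The sequence $X=(X_k)$ is the \emph{environment}. The links are \emph{independent} if the coordinates of $X_k$ are. We write
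\[
p=1-q,\qquad W=1/q,\qquad U=W-1=p/q,\qquad w_e=1/q_e,\qquad u_e=w_e-1 .
\]

A network is \emph{$D$-standard} if every node has a self-loop that never fails and $P[i,j]=1/D_i$ for all $(i,j)\in\cE$, where the out-degree $D_i\le D$ counts the self-loop. These are the weights used in \cite{PartII}.

Each node transmits the total mass that it has so far assigned to a link. The receiver adds the difference between this total and the last one that it heard. As shown in \cite[Sec.~IV]{PartII}, this is a linear iteration on the $n=m+|\cE|$ \emph{states} in $\cV\cup\cE$, where the state $e$ is the virtual buffer of link $e$. For each $e=(i,j)\in\cE$, the transition matrix at step $k$ has the entries
\begin{align*}
M_k[i,j]&=P[i,j]\,X_k[e], & M_k[i,e]&=P[i,j]\,(1-X_k[e]),\\
M_k[e,j]&=X_k[e], & M_k[e,e]&=1-X_k[e],
\end{align*}
and all other entries are zero. With $T_k=M_1\cdots M_k$, the two iterations are $y_k=y_0T_k$ and $z_k=z_0T_k$. Node $i$ starts with its input $y_0[i]=v_i\in[0,1]$ and with $z_0[i]=1$, and the buffers start empty. The node estimates the average $\bar v$ by $y_k[i]/z_k[i]$.

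\subsection{Convergence Times}

For a row stochastic matrix $A$, the coefficient of ergodicity $\lambda(A)$ is the largest total variation distance between two rows. The coefficient $\delta(A)$ is the largest difference between two entries of one column. Define
\begin{gather*}
d(k)=\max_{a,b\in\cV\cup\cE}\ \E\,\big\|T_k[a,\cdot]-T_k[b,\cdot]\big\|_{\rm TV},\\
t=\min\{k\ge1:\lambda(P^k)\le\tfrac12\},\qquad
\tau=\min\{k\ge1:d(k)\le\tfrac12\}.
\end{gather*}
We call $t$ the \emph{drop-free time} and $\tau$ the \emph{convergence time}. For $k\ge1$, row $i$ of $T_k$ is the combination of the rows $(i,j)$ with weights $P[i,j]$. Hence the maximum in $d(k)$ is attained at two buffers, and $t\le\tau\le t+1$ when no link fails.

Our lower bounds also hold for the mass-weighted error of the ratios,
\[
\err_k=\frac1m\sum_{x:\,z_k[x]>0}z_k[x]\left(\frac{y_k[x]}{z_k[x]}-\bar v\right)^2 .
\]
The sum includes the buffers. The ratio in a buffer is a weighted average of the estimates that its sender held during the current outage.

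\begin{lemma}
\label{l_basic}
We have $d(k+l)\le d(k)d(l)$ and $\E\,\err_k\le d(k)\le2^{-\lfloor k/\tau\rfloor}$.
\end{lemma}
\begin{IEEEproof}
A row vector $\xi$ with zero sum is $\|\xi\|_1/2$ times a difference of two probability vectors. By convexity, $\E\|\xi T_l\|_1\le d(l)\|\xi\|_1$. Taking for $\xi$ a difference of two rows of $T_k$, which is independent of the later matrices, gives the first claim and the bound on $d(k)$. Next take $\xi=(y_0-\bar vz_0)/m$. Then $\|\xi\|_1\le1$, and $\err_k\le\|\xi T_k\|_1$ because all ratios lie in $[0,1]$.
\end{IEEEproof}

\section{Formulation in Terms of Particles}
\label{s_particles}

Drops decide when mass moves, but not where it goes. This section makes that separation explicit.

\subsection{Routes and Meetings}

A \emph{route} is a Markov chain $e_1,e_2,\dots$ on $\cE$ in which $(i,j)$ is followed by $(j,l)$ with probability $P[j,l]$. It is independent of the environment. A \emph{particle} follows a route by trying its \emph{current link} once per step. If the link works, the particle moves to the node at its head, and the next link becomes current. Otherwise the particle sits in the buffer of the link.

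Given the environment, the state $S_k$ of the particle is a Markov chain with transition matrices $M_k$. Given the route, the numbers of steps spent on successive links are independent geometric variables, with mean $w_e$ and variance $w_eu_e$ on link $e$.

Put $s=t+2$. The head of $e_{t+1}$ is distributed as a row of $P^t$. Therefore the first $s$ links of any two routes can be coupled so that
\begin{equation}
\Pr\{e_s=e'_s\}\ge\tfrac12 .\label{e_merge}
\end{equation}
Two particles on these routes will usually reach $e_s$ at different times. We will bring them together by couplings that look ahead along the route, and so we need the following result.

\begin{prop}[{\cite[Prop.~4.2 and Remark~1]{HM}}]
\label{p_HM}
Let two copies of a finite, possibly time-inhomogeneous Markov chain be coupled in any way. If they are in the same state at some time $k\le K$ with probability $\gamma$, then their laws at time $K$ have total variation distance at most $1-\gamma/2$.
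\end{prop}

\begin{lemma}
\label{l_meet}
Suppose that particles started in any two buffers can be coupled in a common environment so that (i) each has the correct law given the environment, and (ii) with probability at least $\gamma$ they are in the same state at some time $k\le K$. Then $\tau\le K\lceil2/\gamma\rceil$.
\end{lemma}
\begin{IEEEproof}
Apply Proposition~\ref{p_HM} in each environment and take expectations. This gives $d(K)\le1-\gamma/2$, and Lemma~\ref{l_basic} completes the proof.
\end{IEEEproof}

\subsection{The Progress of a Particle}

Suppose that self-loops, if present, never fail and have weight at most $1/2$. Then $g_i=P[i,i]/(1-P[i,i])\le1$ is the mean number of loops taken during a visit to node $i$. Define the \emph{progress} $\Theta_k$ of a particle by $\Theta_0=0$ and
\begin{equation}
\Theta_k-\Theta_{k-1}=
\begin{cases}
0, & \text{if it is at a node and takes the self-loop},\\
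g_i+w_eX_k[e], & \text{if it is at node $i$ and tries another link $e$},\\
w_eX_k[e], & \text{if it is in buffer $e$}.
\end{cases}\label{e_progress}
\end{equation}
Progress measures distance along the route in units of expected travel time. Each increment lies in $[0,2W]$ and has conditional mean one, since $(1-P[i,i])(g_i+1)=1$. Its conditional second moment is thus at most $2W$.

The \emph{skeleton} of a route is what remains when its self-loops are deleted. Given the skeleton, a particle at node $i$ still takes the self-loop with probability $P[i,i]$, independently at each step. The statements about increments therefore remain true given the skeleton.

\section{Resonant Networks}
\label{s_lower}

In this section we construct networks that mix quickly without drops and are nearly periodic with them. We fix $q$ and let $N$ be a power of two that is sufficiently large in terms of $q$.

\subsection{Intuition Behind the Construction}

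Each network has a root and $N$ branches that return to it. A lap through branch $j$ takes mean time $\mu_j$ without drops, and it crosses $h_j$ links of reliability $q$. With drops, its mean time is $\mu_j+Uh_j$. We spread the $\mu_j$ over an interval of length $N$, so that without drops a bounded number of laps erases the starting point. We then choose the $h_j$ so that every $\mu_j+Uh_j$ is nearly a multiple of
\[
L=UN .
\]
With drops, a particle remembers its phase modulo $L$ until the fluctuations of its progress reach $L$. This takes order $N^2$ steps.

\subsection{Construction}

For $1\le j\le N$, the numbers $20N+j+Uh$ with integer $11N\le h<12N$ are equally spaced modulo $L$, with spacing $U$. Let $h_j$ be the value of $h$ for which the residue $r_j$ lies in $[0,U)$.

\subsubsection*{The network $\cA_N$}
Put
\[
\mu_j=20N+j-\lfloor r_j\rfloor,\qquad a_j=2\mu_j-3h_j,\qquad b_j=4h_j-2\mu_j .
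\]
For $N\ge2U$, the integers $a_j$ and $b_j$ lie in $[2N,9N]$, and
\[
a_j+b_j=h_j,\qquad 2a_j+\tfrac32b_j=\mu_j .
\]
Take a complete binary tree with $N$ leaves, directed away from the root. After leaf $j$, place $b_j-\log_2N$ layers of two nodes and then $a_j-1$ layers of one node. Link the leaf to both nodes of the first layer, every node of a layer to every node of the next, and the last layer to the root. Give these links and the tree links reliability $q$. Finally, add reliable self-loops and use equal weights.

This network is $3$-standard. A lap through branch $j$ leaves $a_j$ nodes of out-degree two and $b_j$ nodes of out-degree three. Without drops, leaving such nodes takes geometric times with means $2$ and $3/2$, so the lap has mean time $\mu_j$.

\subsubsection*{The network $\cB_N$}
Put $\mu_j=20N+j$, and take directed cycles of lengths $\mu_1,\dots,\mu_N$ that share only the root. There are no self-loops, and the root splits its mass equally. The first $h_j$ links of cycle $j$ have reliability $q$, and the others never fail. We regard each non-root node as a layer.

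Both networks have $O(N^2)$ nodes and links, and in both
\begin{equation}
(\mu_j+Uh_j)\bmod L\ \in[0,\rho),\qquad
\rho=\begin{cases}\min(1,U)&\text{in }\cA_N,\\ U&\text{in }\cB_N.\end{cases}\label{e_res}
\end{equation}

\subsection{Behavior Without Drops}

\begin{lemma}
\label{l_fast}
Both networks have drop-free time $t\le CN$.
\end{lemma}
\begin{IEEEproof}
We first show that a lap of the chain $P$ has each integer length $x\in(20N,21N]$ with probability at least $c/N$. This is immediate in $\cB_N$.

In $\cA_N$, at least $\sqrt N/2$ branches have $|\mu_j-x|\le\sqrt N$, and each is chosen with probability $1/N$. On such a branch, the time spent at nodes of out-degree three has variance $3b_j/4<7N$. It is therefore within $4\sqrt N$ of its mean with probability at least $1/2$. The remaining time is an independent sum of $a_j$ geometric variables of mean two. By the local limit theorem for i.i.d.\ lattice variables, this sum takes each integer value within $5\sqrt N$ of its mean with probability at least $c/\sqrt N$. The claim follows.

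It follows that the total length of $45$ laps takes each integer value $x\in[901N,944N]$ with probability at least $c/N$. Indeed, there are at least $cN^{44}$ ways to choose the first $44$ lengths within $N/2000$ of $x/45$, and each choice leaves a last length in $(20N,21N]$.

From any node, the first visit to the root occurs at mean time at most $21N$, hence by time $42N$ with probability at least $1/2$. Thus the $46$th visit (not counting self-loop steps) occurs at each time in $[943N,944N]$ with probability at least $c/N$. Two chains can therefore be coupled so that, with probability at least $c$, their $46$th visits coincide in this interval and they move together afterwards. Hence $\lambda(P^{944N})\le1-c$, and the lemma follows because $\lambda$ is submultiplicative.
\end{IEEEproof}

\subsection{Behavior With Drops}

Define the \emph{phase} $\varphi$ by $\varphi(\text{root})=0$ and, for each link $e=(i,j)$ with $i\ne j$,
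\[
\varphi(e)=\varphi(i)+g_i,\qquad \varphi(j)=\varphi(e)+w_e\quad\text{if $j$ is not the root}.
\]
This is consistent, because the nodes of a layer have the same phase and the same $g_i$. Writing $\langle x\rangle$ for the distance from $x$ to the nearest integer, we take the inputs
\begin{equation}
v_i=\langle\varphi(i)/L\rangle .\label{e_input}
\end{equation}

\begin{lemma}
\label{l_phase}
With these inputs, $\err_0\ge c$. Moreover, if $\Gamma_k$ is any function of the environment, then
\begin{equation}
\E\,\err_k\ \ge\ \err_0-\frac{\E|\Theta_k-\Gamma_k|}{L}-\frac{\rho}{L}\Big(1+\frac{k}{NW}\Big),\label{e_phase}
\end{equation}
where $\Theta_k$ is the progress of a particle started at a uniformly random node.
\end{lemma}
\begin{IEEEproof}
Each branch contains $10N$ consecutive layers along which the phase grows in steps between $W$ and $2W$. These layers span more than nine periods $L$, and $W\le L/100$ for large $N$. So at least $cN$ of them have $v_i\le1/8$, and at least $cN$ have $v_i\ge3/8$. There are $N$ branches and $O(N^2)$ nodes, so $\err_0\ge c$.

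For the particle in the statement, $z_k[x]/m=\Pr\{S_k=x\mid X\}$ and $y_k[x]/z_k[x]=\E[v_{S_0}\mid S_k=x,X]$. Conditional expectation is an orthogonal projection. Hence every function $\hat v$ of $(S_k,X)$ satisfies
\begin{equation}
\E\,\err_k=\err_0-\E\big(v_{S_0}-\E[v_{S_0}\mid S_k,X]\big)^2\ \ge\ \err_0-\E(v_{S_0}-\hat v)^2 .\label{e_proj}
\end{equation}
We take $\hat v=\langle(\varphi(S_k)-\Gamma_k)/L\rangle$.

Phase and progress have equal increments, except when the particle returns to the root from a branch $j$. At that step the phase loses an additional $\mu_j+Uh_j$. If there are $R_k$ returns by time $k$, then \eqref{e_res} gives
\[
(v_{S_0}-\hat v)^2\le|v_{S_0}-\hat v|\le\big(|\Theta_k-\Gamma_k|+\rho R_k\big)/L .
\]
A full lap has progress at least $NW$, so $R_k\le1+\Theta_k/(NW)$. Since $\E\Theta_k=k$, substitution in \eqref{e_proj} proves \eqref{e_phase}.
\end{IEEEproof}

We say that $\cA_N$ has \emph{common outages} if all links other than self-loops share one indicator $\chi_k$, with $\Pr\{\chi_k=1\}=q$.

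\begin{theorem}
\label{t_lower}
Let $0<q<1$, and let $N$ be a power of two that is sufficiently large in terms of $q$. Put
\begin{itemize}
\item[(a)] $k^*=pN^2/q$ for $\cB_N$ with independent links;
\item[(b)] $k^*=p^2N^2/q$ for $\cA_N$ with independent links;
\item[(c)] $k^*=p^2N^2/q^2$ for $\cA_N$ with common outages.
\end{itemize}
In each case $t\le CN$ and $\tau\ge ck^*$. Moreover, for the inputs \eqref{e_input}, $\E\,\err_k\ge\err_0/2\ge c$ for all $k\le ck^*$.
\end{theorem}
\begin{IEEEproof}
The three values of $k^*$ are $L^2/U$, $L^2/W$ and $L^2$. In each case $\rho k^*\le L^2$ and $\rho\le U$. So for $k\le\epsilon k^*$, the last term of \eqref{e_phase} is at most $1/N+\epsilon L/(NW)\le1/N+\epsilon$. It remains to choose $\Gamma_k$.

In (a) and (b) take $\Gamma_k=k$, so that $\Theta_k-\Gamma_k$ is a martingale. Its increments have conditional variance at most $U$ in $\cB_N$, where all $g_i$ vanish, and at most $2W$ in $\cA_N$. In both cases $\E(\Theta_k-\Gamma_k)^2\le2\epsilon L^2$.

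In (c) take $\Gamma_k=W(\chi_1+\dots+\chi_k)$. Again $\Theta_k-\Gamma_k$ is a martingale, but now it does not move while the particle is in a buffer. A step taken from node $i$ changes it by $g_i$ or by $-W\chi_k$, so the increment has second moment at most $1+W\le2W$. With probability at least $1/2$, such a step is the first attempt on a skeleton link. There are at most $1+\chi_1+\dots+\chi_k$ first attempts by time $k$. The expected number of steps taken from nodes is therefore at most $2(1+qk)$. For large $N$ this gives
\[
\E(\Theta_k-\Gamma_k)^2\le4W+4k\le5\epsilon L^2 .
\]

In all cases, $\E\,\err_k\ge\err_0-\sqrt{5\epsilon}-\epsilon-1/N\ge\err_0/2$ when $\epsilon$ is a small absolute constant. Lemma~\ref{l_basic} then gives $\tau\ge ck^*$, and Lemma~\ref{l_fast} gives the bound on $t$.
\end{IEEEproof}

\section{Ergodicity Analysis of General Networks}
\label{s_upper}

We next show that these networks are as slow as possible. In both proofs, two particles are placed on a common route, where neither can pass the other without meeting it.

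\subsection{Independent Links}

Here the weights are arbitrary and self-loops may fail. The difficulty is that the lossy links may be spread unevenly. A particle could fall behind in a lossy region and then enter a reliable one, where its lag no longer fluctuates. Lemma~\ref{l_calm} shows that this can be avoided by starting the coupling at a random time. Put
\[
H=\lceil400\,sW+6400\,s^2U\rceil ,
\]
and let $J$ be uniform on $\{0,\dots,H-1\}$, independently of everything else. Let $\nu_a$ be the law of the current link at time $J$ when the route starts with link $a$.

\begin{lemma}
\label{l_shift}
For all links $a$ and $b$, $\|\nu_a-\nu_b\|_{\rm TV}\le1/100$.
\end{lemma}
\begin{IEEEproof}
By repeating \eqref{e_merge}, couple the two routes so that they agree from some index onward, this index having mean at most $2s$. Only the marginal laws matter here, so we may give both particles the same geometric holding times from that index on. They reach it at times $A$ and $A'$ with $\E(A+A')\le4sW$, and their later trajectories are time shifts of each other. During the first $H$ steps, the times that they spend on any set of links differ by at most $\max(A,A')$. So the distance is at most $4sW/H\le1/100$.
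\end{IEEEproof}

For a route, abbreviate $w_r=w_{e_r}$ and $u_r=u_{e_r}$, and define
\[
\theta_r=\sum_{j<r}w_j,\qquad Y_r=\sum_{j=r}^{r+s-1}u_j,\qquad V=\sum_{r:\ \theta_r<201H}w_ru_r .
\]
Given the route, $Y_r\le sU$ is the expected number of failed attempts on $s$ consecutive links, and $V$ is the variance of the time needed to cross a long initial segment. We write $\Pr_e$ for the law of a route that starts with link $e$, and $\Pr_\nu$ when the first link has law $\nu$.

\begin{lemma}
\label{l_calm}
There is a number $\eta\ge0$ with the following properties, where a link $e$ is called \emph{calm} if $\Pr_e\{Y_1>\eta\}\le1/8$. For every link $a$,
\begin{itemize}
\item[(i)] $\nu_a$ gives the calm links probability at least $3/4$;
\item[(ii)] $\Pr_a\{V\ge16\eta^2\}\ge1/400$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Fix a link $b$, and let $\eta$ be the smallest number with $\Pr_{\nu_b}\{Y_1\le\eta\}\ge0.98$. Then $\eta\le sU$. By Lemma~\ref{l_shift}, every link $a$ satisfies
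\begin{equation}
\Pr\nolimits_{\nu_a}\{Y_1>\eta\}\le0.03,\qquad \Pr\nolimits_{\nu_a}\{Y_1\ge\eta\}\ge0.01 .\label{e_quant}
\end{equation}
The first inequality and Markov's inequality give (i).

For (ii) we may assume $\eta>0$. Start a particle on link $a$, and let $I$ be the index of its current link at time $J$. The route from index $I$ onward has law $\Pr_{\nu_a}$. The sum of $w_e$ over the links already crossed grows by one per step in expectation, so $\E\theta_I=\E J\le H$. By \eqref{e_quant} and Markov's inequality, the random variable
\[
f=\Pr\{Y_I\ge\eta,\ \theta_I<200H\mid\text{route}\}
\]
has mean at least $1/200$. Since $f\le1$, it is at least $1/400$ with probability at least $1/400$.

On the other hand, $\Pr\{I=r\mid\text{route}\}\le w_r/H$, and $w_ru_j\le u_j+(u_r^2+u_j^2)/2$. We sum the latter inequality over all pairs with $\theta_r<200H$ and $r\le j<r+s$. Each index occurs at most $s$ times as $r$ and at most $s$ times as $j$, and all indices that occur are counted in $V$. Since $u_j+u_j^2=w_ju_j$, we obtain
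\[
f\le\frac1{H\eta}\sum_{r:\ \theta_r<200H}w_rY_r\le\frac{sV}{H\eta}.
\]
Thus $f\ge1/400$ implies $V\ge H\eta/(400s)\ge16sU\eta\ge16\eta^2$.
\end{IEEEproof}

\begin{lemma}
\label{l_PZ}
Let $Z$ be the difference of two independent copies of a finite sum of independent geometric variables. If the sum has variance $V\ge1$, then $\Pr\{Z\ge\sqrt V\}\ge1/52$.
\end{lemma}
\begin{IEEEproof}
A geometric variable of variance $x$ has fourth cumulant $x+6x^2$. So $\E Z^2=2V$ and $\E Z^4\le2V+12V^2+3(2V)^2\le26V^2$. The Paley--Zygmund inequality gives $\Pr\{Z^2\ge V\}\ge1/26$, and $Z$ is symmetric.
\end{IEEEproof}

\begin{theorem}
\label{t_indep}
Every network with independent links satisfies $\tau\le C(t+pt^2/q)$.
\end{theorem}
\begin{IEEEproof}
Run two particles on independent routes until time $J$. By Lemma~\ref{l_calm}(i), both current links are then calm with probability at least $1/2$. Restart the clock and the link indices at time $J$, and draw the remaining routes as follows. Couple the first $s$ links as in \eqref{e_merge}. If $e_s=e'_s$, continue both with one fresh route starting from $e_s$; otherwise continue them independently. Each particle has the correct law given the environment.

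Suppose that both starting links are calm. With probability at least $\frac12-\frac18-\frac18=\frac14$, we have $e_s=e'_s$ and $Y_1,Y'_1\le\eta$. Given this, the common route starting from $e_s$ has $V\ge16\eta^2$ with probability at least $1/400$. Fix routes with all these properties.

Until the particles first have the same current link, they consult different links at every step, so their attempts are independent. The time of this event therefore has the same law as if each particle had its own independent environment. We compute in that model.

Let $A$ and $A'$ be the times at which index $s$ becomes current for the two particles. Each equals $s-1$ plus a number of failures with mean at most $\eta$. Hence $|A-A'|\le4\eta$ with probability at least $1/2$. If $\eta<1/4$, this forces $A=A'$, and the particles share a link.

Suppose now that $\eta\ge1/4$, so that $V\ge1$. Condition on $A$ and $A'$, with $A\le A'\le A+4\eta$; the other order is symmetric. Let $B$ and $B'$ be the times at which the particles finish the segment of the common route that defines $V$. By Lemma~\ref{l_PZ}, with probability at least $1/52$,
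\[
(B-A)-(B'-A')\ge\sqrt V\ge4\eta ,
\]
and then $B\ge B'$. So the first particle is not behind at time $A$, and it is not ahead at time $B'$. The difference of their indices changes by at most one per step. At some time in $[A,B']$ they therefore have the same index, which is at least $s$, and so they share a link.

The times $A$, $A'$, $B$ and $B'$ have means at most $sW+201H+W\le203H$. By Markov's inequality, the particles share a link by time $CH$ with probability at least $1/208$. In the common environment, they are in the same state one step later. Multiplying the probabilities above and applying Lemma~\ref{l_meet} gives $\tau\le CH$. Finally, $H\le C(t+t^2U)$ because $W=1+U$.
\end{IEEEproof}

\subsection{Correlated Links}

If links fail together, the environment may move both particles in lockstep. The lag must then be driven by the self-loops, which the particles choose privately.

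\begin{theorem}
\label{t_corr}
Every $D$-standard network satisfies $\tau\le CD(t+p^2t^2/q^2)$, whatever the joint law of the link indicators within a step.
\end{theorem}
\begin{IEEEproof}
Couple the first $s$ links of the two routes, which we call the prefixes, as in \eqref{e_merge}. If $e_s\ne e'_s$, continue the routes independently. If $e_s=e'_s$, continue them with a common skeleton and independent self-loop decisions. Each particle has the correct law given the environment. We condition on prefixes with $e_s=e'_s$ and on the skeleton.

On a prefix link $e$, let the progress grow by $w_eX_k[e]$ per step. After the prefix, use \eqref{e_progress}. Let $\omega$ and $\omega'$ be the sums of $w_e$ over the two prefixes, and define the lag
\[
\Delta_k=(\Theta_k-\omega)-(\Theta'_k-\omega') .
\]
This is a martingale with $|\Delta_0|\le sU$. Its increments have absolute value at most $2W$ and conditional variance at most $4W$. Let $\sigma$ be the first time at which both prefixes are finished. Then $\E\sigma\le2sW$, and so
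\[
\E\Delta_\sigma^2\le\ell^2,\qquad\text{where }\ \ell=(s^2U^2+8sW^2)^{1/2}.
\]

From time $\sigma$ on, both particles move along one alternating list of nodes and buffers. The progress made since the prefix is a strictly increasing function of the position in this list. In one step, a particle advances at most to the next node. If it skips a buffer, then that link works, and a particle waiting in the buffer is released to the same node. This is the first-in-first-out property. Consequently, after time $\sigma$ the lag cannot change sign without vanishing, and when it vanishes the particles are in the same state.

Put $h=100\ell$. Let $\sigma'$ be the first time $k\ge\sigma$ at which
\[
\text{(1) }\Delta_k=0,\qquad\text{(2) }|\Delta_k|\ge h,\qquad\text{or}\qquad\text{(3) }\Theta_k-\Theta_\sigma\ge Dh^2+W .
\]
Since $\Theta_k-k$ is a martingale, $\E(\sigma'-\sigma)\le Dh^2+3W$. Since $|\Delta_k|$ is a martingale between $\sigma$ and $\sigma'$, we have $\E|\Delta_{\sigma'}|\le\ell$. So (2) holds at time $\sigma'$ with probability at most $0.01$.

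Let $Q$ be the sum of the conditional variances of the increments of the lag between $\sigma$ and $\sigma'$. If $\sigma'>\sigma$, then $|\Delta_{\sigma'}|\le h+2W\le2h$. Therefore
\[
\E Q=\E(\Delta_{\sigma'}^2-\Delta_\sigma^2)\le2h\,\E|\Delta_{\sigma'}|\le2h\ell .
\]
Suppose that the first particle is at node $i$, with next skeleton link $e$. Its self-loop decision is independent of the environment and of the other particle's decision. So this step contributes to $Q$ at least
\[
\frac1{D_i}\Big(1-\frac1{D_i}\Big)\,\E\big(g_i+w_eX_k[e]\big)^2\ge\frac{w_e}{2D}.
\]
A passage from one node to the next begins with such a step and yields progress at most $g_i+w_e\le2w_e$. If the particle is in a buffer at time $\sigma$, leaving it yields at most $W$. Hence (3) implies $Q\ge h^2/4$, which has probability at most $8\ell/h=0.08$.

Thus $\Delta_{\sigma'}=0$ with probability at least $0.91$, while $\E\sigma'\le CD\ell^2$. Markov's inequality and Lemma~\ref{l_meet} give $\tau\le CD\ell^2$. Finally, $\ell^2\le C(t+t^2U^2)$ because $W^2\le2+2U^2$.
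\end{IEEEproof}

\section{Worst-Case Convergence Time of Robust Ratio Consensus}
\label{s_main}

The bounds of the last two sections match in both $t$ and $q$.

\begin{theorem}
\label{t_main}
Let $0<q<1$, $p=1-q$ and $D\ge3$, and let $t$ be sufficiently large in terms of $q$. Consider networks with drop-free time at most $t$, link reliabilities at least $q$, and drop patterns that are i.i.d.\ over time. The supremum of the convergence time $\tau$ is
\begin{itemize}
\item[(a)] $\Theta(pt^2/q)$ over all networks with independent links;
\item[(b)] $\Theta(p^2t^2/q)$ over $D$-standard networks with independent links;
\item[(c)] $\Theta(p^2t^2/q^2)$ over $D$-standard networks with arbitrarily correlated links.
\end{itemize}
The implied constants are absolute, except for a factor $D$ in the upper bounds of (b) and (c).
\end{theorem}
\begin{IEEEproof}
For the lower bounds, apply Theorem~\ref{t_lower} with the largest power of two $N$ for which the bound $CN$ of Lemma~\ref{l_fast} is at most $t$. For large $t$, the quadratic terms dominate in Theorems~\ref{t_indep} and~\ref{t_corr}, which gives the upper bounds in (a) and (c). For (b), use Theorem~\ref{t_indep} and $p\le2p^2$ when $q\le1/2$, and use Theorem~\ref{t_corr} and $1/q^2\le2/q$ when $q>1/2$.
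\end{IEEEproof}

We can now say how far \cite[Lemma~2]{PartII} can be improved. That lemma provides $\alpha,\beta<1$ and a threshold $k_0$ such that
\begin{equation}
\Pr\{\delta(T_k)>\beta^k\}\le\alpha^k\qquad\text{for all }k\ge k_0 .\label{e_source}
\end{equation}
Summing over pairs of rows and using Lemma~\ref{l_basic}, we get $\E\,\delta(T_k)\le2n^2\,2^{-k/\tau}$. By Markov's inequality, \eqref{e_source} holds with
\[
\alpha=\beta=2^{-1/(3\tau)},\qquad k_0=3\tau\log_2(2n^2).
\]
For the independent links of \cite{PartII}, Theorem~\ref{t_indep} lets us replace $\tau$ here by $C(t+pt^2/q)$. The bound passes to the estimates as in that paper, because $|y_k[i]/z_k[i]-\bar v|\le m\,\delta(T_k)/z_k[i]$ whenever $z_k[i]>0$.

Conversely, suppose that \eqref{e_source} holds with $k_0\le K$ and $\alpha,\beta\le e^{-1/K}$ for some $K\ge1$. Since $\lambda(T_k)\le n\,\delta(T_k)$, we have $d(k)\le(n+1)e^{-k/K}$ for $k\ge K$, and so $K\ge c\tau/\log n$. The networks of Section~\ref{s_lower} have $n=O(t^2)$. In each class of Theorem~\ref{t_main}, therefore, no bound of the form \eqref{e_source} can hold on a time scale $K$ that is smaller than the stated order by more than a factor $O(\log t)$.

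\section{Concluding Remarks and Future Work}
\label{s_end}

Running sums preserve mass, but they alter the travel times on which the mixing of a directed network may depend. In the classes above, this can square the convergence time and can do no worse. The resonant networks are directed and tuned to the loss rate. The lower bounds concern the time that this particular algorithm needs to reach a constant accuracy. They make no claim about other algorithms or about the almost sure rate as $k\to\infty$.

We have not determined the worst case when the links are correlated and the weights and degrees are unrestricted. Cases (a) and (c) of Theorem~\ref{t_lower} show that it is at least of order $pt^2/q^2$ for large $t$, while the proof of Theorem~\ref{t_corr} needs self-loops of substantial weight. It would also be of interest to know whether $\tau=O(t/q)$ for independent links whenever $P$ is reversible.

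\end{document}
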